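# On the Linear Convergence of Newton Methods for Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Newton steps are needed to transport a log-concave density on $\mathbb R^d$ optimally to $n$ weighted points under the quadratic cost. Existing analyses treat this as a smooth system of equations and give rates that depend on the positions of the points. We instead read a damped Newton step as a soft policy iteration step, which removes that dependence. For a variant with increasing step-sizes, $O(d^2\log^2(dn/\epsilon)\log(1/\epsilon))$ steps give accuracy $\epsilon$ for every point set, all weights and any initialization. As a consequence, a convex polygon can be partitioned into power cells of prescribed areas, to high accuracy, in nearly linear time.

## 1 Introduction

Semi-discrete optimal transport asks for the cheapest partition of a continuous distribution among $n$ sites with prescribed capacities. Algorithms for it go back to Oliker and Prussner (1988) and Aurenhammer et al. (1998). Large instances in graphics and cosmology are now solved by damped Newton methods, which take very few steps even with millions of sites (de Goes et al., 2012; Lévy et al., 2021). Worst-case theory has not matched this performance.

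The main guarantee is due to Kitagawa, Mérigot and Thibert (2019), who build on a damping rule of Mirebeau (2015) to prove global linear convergence. Their rate involves the smoothness and the spectral gap of a Jacobian, which depend on the number and arrangement of the sites; see also Mérigot and Thibert (2021). Explicit high-accuracy bounds come from other algorithms. Agarwal et al. (2024a) need time $n^{O(d)}\log(1/\epsilon)$, and Agarwal et al. (2024b) need $O(n^4\log n\log(1/\epsilon))$ in the plane. Cutting plane methods applied to the dual need about $n$ gradient evaluations and $n^3$ further operations, up to logarithms (Jiang et al., 2020). To our knowledge it has been open whether polylogarithmically many Newton steps suffice, and whether nearly linear time is possible, even for the uniform distribution on a square.

We answer both questions positively. The approach comes from Bhandari and Russo (2021), who analyze policy gradient methods without a smoothness constant. They identify each update with a soft policy iteration step and argue from one-sided Bellman inequalities. We observe that, for a log-concave source, the logarithms of the cell masses form a Bellman operator, and that a Newton step evaluates its greedy policy. The Bellman inequality bounds every new mass from above. Because the masses sum to one, it also bounds their total shortfall.

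This gives short proofs of linear rates, free of the geometry of the sites, for exact line search and for the unmodified method of Kitagawa et al. Those rates are polynomial in $n$, since the whole shortfall may fall on one cell. Our main result reaches a polylogarithmic count by discarding such cells and periodically restoring them.

**Scope and purpose of this work:** We assume quadratic cost and a log-concave source, such as a Gaussian or the uniform distribution on a convex body. The works above allow more general sources. We assume nothing about the sites or their weights. In general dimension we count Newton steps, and do not claim that cell masses are cheap to evaluate. In the plane we count all arithmetic operations. Constants are not optimized.

**On related work:** The equivalence of policy iteration and Newton's method is classical (Puterman and Brumelle, 1979), and Feng and Jensen (2017) apply policy iteration to a Bellman form of the Monge–Ampère equation. Log-concavity of cell masses is also known (Caplin and Nalebuff, 1991; Benamou et al., 2016), and Delalande and Mérigot (2023) use related inequalities to prove stability of transport maps. Xiao (2022) uses geometrically increasing step-sizes in policy optimization. Meyron (2019) gives initializations with nonempty cells; ours adapts the convex function behind geometric quantiles (Koltchinskii, 1997). The new ingredients are the estimate in Lemma 3 and the pruning scheme built on it.

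## 2 Problem Formulation

Let $\mu$ be a probability measure on $\mathbb R^d$ with a log-concave density $f$, which we take to be upper semicontinuous. Let $y_1,\dots,y_n\in\mathbb R^d$ be distinct sites, with $n\ge2$. Let $\nu$ be a probability vector with $\nu_{\min}=\min_i\nu_i>0$. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

**Cells and masses.** A price vector $J$ assigns a real price to each site in a nonempty *active set* $S\subseteq[n]$, and the price $+\infty$ to the other sites. The power cell of $i\in S$ and its mass are

$$C_i(J)=\{x:\langle x,y_i\rangle-J_i\ge\langle x,y_j\rangle-J_j\ \ \forall j\in S\},\qquad G_i(J)=\mu(C_i(J)).$$

Inactive sites have empty cells. The cells cover $\mathbb R^d$ and overlap in null sets, so $\sum_iG_i(J)=1$ and $G$ is continuous on $\mathbb R^S$. Adding a constant to all prices changes nothing. Raising one price, possibly to $+\infty$, can only enlarge the other cells. We call $J$ *regular* if $G_i(J)>0$ for every active $i$.

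**Error.** The map sending $C_i(J)$ to $y_i$ is an optimal transport from $\mu$ to $\sum_iG_i(J)\delta_{y_i}$ for the quadratic cost (Aurenhammer et al., 1998). The goal is therefore to solve $G(J)=\nu$. We measure error in total variation,

$$\mathcal E(J)=\sum_{i=1}^n(\nu_i-G_i(J))_+=\sum_{i=1}^n(G_i(J)-\nu_i)_+,$$

and fix a tolerance $\epsilon\in(0,1/2]$.

**Log-concavity.** Prékopa (1973) proved that if $F(x,J)$ is jointly log-concave, then $J\mapsto\int F(x,J)\,dx$ is log-concave. The set $\{(x,J):x\in C_i(J)\}$ is defined by linear inequalities, so it is convex. Taking $F$ to be $f(x)$ times its indicator shows that each $G_i$ is log-concave on $\mathbb R^S$.

**Frames.** Our main algorithm uses a rough description of where $\mu$ lies. A *frame* $(\Omega,K,\beta)$ consists of a compact convex set $\Omega$, a parallelepiped $K\subseteq\Omega$ and a number $\beta\in(0,1]$ such that

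$$\mu(\Omega)\ge1-\epsilon/4,\qquad f\ge\beta/\operatorname{vol}(K)\ \text{ on }\Omega.$$

A frame does not involve the sites or $\nu$. For the uniform distribution on a cube, take $\Omega=K$ to be the cube and $\beta=1$. Appendix A proves the following.

**Lemma 1.** *Every log-concave $\mu$ has a frame with $\log(1/\beta)=O(d\log(2d)+\log(1/\epsilon))$.*

## 3 Linear convergence of soft policy iteration

We first recall the argument that serves as our model. In a Markov decision process with discount factor $\gamma$, the Bellman operator $T$ is a minimum of affine operators $T_\pi$, one for each policy. If $\pi^+$ is greedy at $J$, then

$$TJ'\preceq T_{\pi^+}J'\quad\text{for every }J',\qquad\text{with equality at }J'=J.\tag{1}$$

Thus the linearization of $T$ is an upper bound at any distance from $J$.

Bhandari and Russo (2021) show that a Frank–Wolfe step of size $\alpha$ moves a policy $\pi$ to $\pi'=(1-\alpha)\pi+\alpha\pi^+$, and that the cost-to-go functions satisfy

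$$J_{\pi'}\preceq(1-\alpha)J_\pi+\alpha TJ_\pi.\tag{2}$$

This yields the rate $1-\alpha(1-\gamma)$. They also note that exact line search does at least as well as any one step that can be analyzed. The next section gives analogues of (1) and (2) for transport.

## 4 A connection between Newton's method and policy iteration

The function $H_i(J)=\log(G_i(J)/\nu_i)$ is concave and upper semicontinuous. It is nondecreasing in $J_j$ for $j\ne i$, and invariant under adding constants. It is therefore an infimum of affine functions of the form

$$g+\sum_{j\ne i}q_j(J_j-J_i),\qquad q_j\ge0.$$

So $H$ is the Bellman operator of a continuous-time decision process whose states are the sites. An action consists of a running cost $g$ and jump rates $q$. The next lemma describes the greedy policy and states (1) in this setting.

**Lemma 2 (Greedy policy).** *Let $J$ be regular with active set $S$. Then $G$ is differentiable at $J$, and $Q=\operatorname{diag}(G(J))^{-1}DG(J)$ generates an irreducible Markov chain on $S$ with stationary distribution $G(J)$. Moreover,*

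$$G_i(J+h)\le G_i(J)\,e^{(Qh)_i}\qquad\text{for all }h\in\mathbb R^S,\ i\in S.\tag{3}$$

*Proof.* Each $\log G_i$ is concave and finite near $J$, so it has a supergradient $q_i$ at $J$. Inequality (3) holds for the matrix $Q$ with rows $q_i$. Summing over $i$ gives

$$1\le\sum_iG_i(J)e^{\langle q_i,h\rangle},$$

with equality at $h=0$. Hence $\sum_iG_i(J)q_i=0$. This identity holds for every choice of supergradients, and it determines each one from the others. The supergradients are therefore unique, which for concave functions implies differentiability.

Monotonicity and invariance show that $Q$ has nonnegative off-diagonal entries and zero row sums. The identity above says that $G(J)$ is stationary.

Suppose the chain cannot leave some nonempty set $A\subsetneq S$. Then $(Q\mathbf 1_A)_i=0$ for $i\in A$, and (3) gives

$$\sum_{i\in A}G_i(J-R\mathbf 1_A)\le\sum_{i\in A}G_i(J)<1\qquad\text{for all }R.$$

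The left side tends to one as $R\to\infty$, a contradiction. ∎

Let $p$ be a probability vector on $S$, and abbreviate $G=G(J)$. The *Newton direction toward $p$* solves

$$DG(J)\,h=p-G,\qquad\text{equivalently}\qquad(Qh)_i=p_i/G_i-1.\tag{4}$$

The second form is a policy evaluation equation for the greedy policy. Its right side has mean zero under the stationary distribution, so a solution exists and is unique up to a constant. Exact policy iteration for $H$ evaluates the same policy with running cost $\log(G_i/\nu_i)$. Newton's method toward $\nu$ uses the cost $1-\nu_i/G_i$.

**Lemma 3 (Progress of a soft step).** *Let $J$ be regular and let $h$ solve (4). Let $\alpha\in[0,1]$ satisfy $\alpha(p_i-G_i)\le G_i$ for all $i\in S$. Then*

$$G(J+\alpha h)=(1-\alpha)G+\alpha p+z,\qquad\text{where}\qquad\sum_i(z_i)_-=\sum_i(z_i)_+\le\alpha^2\sum_{i\in S}\frac{(p_i-G_i)^2}{G_i}.$$

*Proof.* Use (3) and $e^r\le1+r+r^2$, which holds for $r\le1$, with $r=\alpha(p_i-G_i)/G_i$. This gives $z_i\le\alpha^2(p_i-G_i)^2/G_i$. Since $G(J+\alpha h)$, $G$ and $p$ are probability vectors, $\sum_iz_i=0$. ∎

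This is our analogue of (2). It involves neither the sites nor the dimension, and it remains valid when the step changes the adjacency of cells or empties some of them.

## 5 Newton methods for semi-discrete transport

The first two methods start from a regular $J^0\in\mathbb R^n$. They set $J^{t+1}=J^t+\alpha_th^t$, where $h^t$ is the Newton direction toward $\nu$.

**Exact line search.** Choose $\alpha_t\in[0,1]$ to minimize the convex loss

$$\ell(J)=\sum_i\nu_i\log\frac{\nu_i}{G_i(J)}.$$

By Pinsker's inequality, $\mathcal E(J)\le\sqrt{\ell(J)/2}$.

**Backtracking (Kitagawa et al., 2019).** Let $m_0=\frac12\min\{\nu_{\min},\min_iG_i(J^0)\}$. Choose the largest $\alpha_t\in\{1,\frac12,\frac14,\dots\}$ such that

$$\min_iG_i(J^{t+1})\ge m_0,\qquad\|G(J^{t+1})-\nu\|_2\le(1-\alpha_t/2)\,\|G(J^t)-\nu\|_2.$$

**Pruned Newton with increasing step-sizes.** Fix a frame. Let $\sigma_K(y)=\max_{x\in K}\langle x,y\rangle$, and define reference prices

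$$J_i^\circ=\frac1n\sum_{j=1}^n\sigma_K(y_i-y_j).$$

Set

$$m=\beta n^{-d},\quad\tau=\frac{\epsilon}{4\log(1/m)},\quad\theta_0=m\tau^d,\quad L=\log\frac4{\theta_0},\quad\kappa=\frac1{768L},\quad M=\Big\lceil\frac{2L}\kappa\Big\rceil.$$

Since $m\le1/2$, both $\tau$ and $\theta_0$ are less than $1/5$. The step-sizes are fixed in advance:

$$\alpha_k=\kappa\theta_k,\qquad\theta_{k+1}=(1-\alpha_k)\theta_k+\alpha_k.\tag{5}$$

The method runs in epochs. Given any prices $J$ with active set $S$, an epoch does the following.

1. *Restart.* Let $\phi(x)=\max_{j\in S}(\langle x,y_j\rangle-J_j)$. For every $i\in[n]$, compute the Legendre transform
$$\bar J_i=\max_{x\in\Omega}\,(\langle x,y_i\rangle-\phi(x)).$$
Set $J\leftarrow(1-\tau)\bar J+\tau J^\circ$ and $S\leftarrow[n]$.

2. For $k=0,\dots,M-1$:
   - *Step.* Let $h$ be the Newton direction toward $\nu^S$, where $\nu_i^S=\nu_i/\sum_{j\in S}\nu_j$. Set $J\leftarrow J+\alpha_kh$.
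   - *Prune.* Simultaneously deactivate all $i\in S$ with $G_i(J)<\theta_{k+1}\nu_i/2$.

The linear systems in this method may be solved inexactly. We accept any $h$ with

$$\big|(DG(J)h)_i-(\nu_i^S-G_i(J))\big|\le\kappa\epsilon\nu_i\qquad\text{for all }i\in S.\tag{6}$$

## 6 Main result: geometric convergence

Parts (a) and (b) below concern methods that keep every cell alive, and their rates contain a factor $\nu_{\min}$. Part (c) removes this factor.

**Theorem 1 (Geometric convergence).** *For every log-concave $\mu$, all distinct sites and every $\nu$, the following bounds hold.*

**(a) Exact line search.**
$$\ell(J^t)\le\Big(1-\frac{\nu_{\min}}{48(\nu_{\min}+\ell(J^0))}\Big)^t\ell(J^0).$$

**(b) Backtracking.**
$$\|G(J^t)-\nu\|_2\le\Big(1-\frac{m_0\nu_{\min}}{16}\Big)^t\|G(J^0)-\nu\|_2.$$

**(c) Pruned Newton with increasing step-sizes.** *The method is well defined from any prices $J^0$, regular or not. The prices $J^r$ after $r$ epochs satisfy*
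$$\mathcal E(J^r)\le2^{-r}\mathcal E(J^0)+\epsilon/2.$$
*With a frame as in Lemma 1, it reaches error $\epsilon$ using $O(\log(1/\epsilon))$ restarts and*
$$O\big(d^2\log^2(dn/\epsilon)\log(1/\epsilon)\big)$$
*Newton steps. The implied constants are absolute.*

Appendix B derives the following consequence.

**Corollary 1 (Nearly linear time in the plane).** *Let $\mu$ be uniform on a convex polygon $\Omega$ with $v$ vertices, and let*

$$\Delta=\frac{\operatorname{diam}(\Omega)^2}{\operatorname{area}(\Omega)}\cdot\frac{\max_{i,j}\|y_i-y_j\|}{\min_{i\ne j}\|y_i-y_j\|}.$$

*A randomized algorithm computes $J$ with $\mathcal E(J)\le\epsilon$ using an expected $(n+v)\log^{O(1)}((n+v)\Delta/\epsilon)$ arithmetic operations on real numbers.*

**Discussion of results:**

1. *Very high accuracy.* Suppose $\mathcal E(J)\le\nu_{\min}/8$. Then $|G_i-\nu_i|\le\mathcal E(J)$ and $G_i\ge\nu_{\min}/2$ for all $i$. Lemma 3 with $\alpha=1$ gives
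$$\mathcal E(J+h)\le4\,\mathcal E(J)^2/\nu_{\min}.$$
We may therefore run part (c) with tolerance $\nu_{\min}/8$ and then take full Newton steps. This reaches error $\epsilon$ in $O(d^2\log^3(d/\nu_{\min})+\log\log(4/\epsilon))$ steps. For equal weights in fixed dimension, the count is $O(\log^3n+\log\log(4/\epsilon))$.

2. *Conditioning.* Theorem 1 contains no condition number, although $DG$ can be arbitrarily ill-conditioned when sites are close together. The quantity $\Delta$ enters Corollary 1 only through the accuracy requested from the linear solver.

3. *Why pruning helps.* When $\theta_k$ is small, a step raises it by a relative amount of about $\kappa$, at the price of a relative shortfall of order $\kappa^2$. Over the $O(L/\kappa)$ steps of an epoch, the discarded sites then carry weight $O(\kappa L)$ times the current error. This is why $\kappa$ can be of order $1/L$.

### 6.1 Proof of Theorem 1

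In parts (a) and (b), let $G$ denote the current masses and $G^+$ the masses after a step of size $\alpha$. Write $\chi^2=\sum_i(\nu_i-G_i)^2/G_i$. We may assume $G\ne\nu$.

**Part (a): Exact line search.** It suffices to exhibit one good step-size. Let $\omega=\max_i\nu_i/G_i\ge1$, and take

$$\alpha=\min\Big\{\frac1{6\omega},\ \frac12\sqrt{\frac{\nu_{\min}}{\omega\chi^2}}\Big\}.$$

Lemma 3 gives $G_i^+/G_i\ge1+a_i-c_i$, where $a_i=\alpha(\nu_i/G_i-1)$ and $c_i=(z_i)_-/G_i$. Here $|a_i|\le1/6$ and $c_i\le\alpha^2\chi^2\omega/\nu_{\min}\le1/4$. It follows that

$$\log(G_i^+/G_i)\ge a_i-a_i^2-2c_i.$$

We have $\sum_i\nu_ia_i=\alpha\chi^2$, while $\sum_i\nu_ia_i^2$ and $\sum_i\nu_ic_i$ are each at most $\omega\alpha^2\chi^2$. With $x=\chi^2/\omega$, the loss therefore falls by at least

$$\alpha\chi^2(1-3\omega\alpha)\ge\frac{\alpha\chi^2}2=\min\Big\{\frac x{12},\ \frac{\sqrt{\nu_{\min}x}}4\Big\}.$$

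If $\omega\ge2$, the term of $\chi^2$ at a maximizing index gives $x\ge\nu_{\min}(1-1/\omega)^2\ge\nu_{\min}/4$. If $\omega<2$, then $x\ge\chi^2/2\ge\ell(J^t)/2$, using $\log s\le s-1$. In both cases,

$$\ell(J^t)-\ell(J^{t+1})\ge\tfrac1{48}\min\{\nu_{\min},\ell(J^t)\}.$$

The claim follows because $\ell(J^t)\le\ell(J^0)$.

**Part (b): Backtracking.** Let $s=\|G-\nu\|_2\le\sqrt2$. Every $G_i$ is at least $m_0$, so $\chi^2\le s^2/m_0$. For any $\alpha\le m_0\nu_{\min}/4$, Lemma 3 applies. Using $m_0\le\nu_{\min}/2$ and $\nu_{\min}\le1/2$, it gives

$$G_i^+\ge m_0+\frac{\alpha\nu_{\min}}2-\frac{2\alpha^2}{m_0}\ge m_0,$$

$$\|G^+-\nu\|_2\le(1-\alpha)s+\frac{2\alpha^2s^2}{m_0}\le\Big(1-\frac\alpha2\Big)s.$$

Every such $\alpha$ passes both tests. Hence $\alpha_t\ge m_0\nu_{\min}/8$, which proves the claim.

**Part (c): Pruned Newton with increasing step-sizes.** We show that a restart barely increases the error and that the rest of the epoch halves it.

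**Step 1: The restart.** The following lemma is proved in Appendix A.

**Lemma 4.** *Let $\hat J$ be the result of a restart from any prices $J$. Then $G_i(\hat J)\ge\theta_0$ for all $i\in[n]$, and $\mathcal E(\hat J)\le\mathcal E(J)+\epsilon/2$.*

Fix an epoch with input $J$, and put $E=\min\{1,\mathcal E(J)+\epsilon/2\}$. The error after the restart is at most $E$, and $\epsilon\le2E$.

Let $S_k$ and $G^k$ be the active set and the masses at the start of iteration $k$, with $k=M$ denoting the end of the epoch. Define

$$U_k=\sum_{i\in S_k}(\nu_i-G_i^k)_+,\qquad P_k=\sum_{i\notin S_k}\nu_i,\qquad\Lambda_k=\sum_{i\in S_k}\Big(\nu_i-\frac{G_i^k}{\theta_k}\Big)_+.$$

The error equals $U_k+P_k$. The quantity $\Lambda_k$ measures how far the active cells lag behind the rising level $\theta_k\nu$. We prove by induction on $k\le M$ that

$$G_i^k\ge\theta_k\nu_i/2\qquad(i\in S_k),\tag{7}$$

$$U_k\le\frac{1-\theta_k}{1-\theta_0}E+16\kappa^2kE,\tag{8}$$

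$$\Lambda_k+P_k/2\le16\kappa^2kE.\tag{9}$$

All three hold at $k=0$ by Lemma 4. Since $16\kappa^2M\le48\kappa L=1/16$, the bounds (8) and (9) imply

$$P_k\le E/8\le1/8,\qquad U_k+P_k\le19E/16.\tag{10}$$

**Step 2: One Newton step.** Assume (7)–(9) for some $k<M$. By (7) the prices are regular, so the Newton direction exists. Let $h$ satisfy (6), and put $p=G^k+DG\,h$. The entries of $p$ sum to one. By (6) and (10),

$$(1-\kappa\epsilon)\nu_i\le p_i\le2\nu_i\qquad(i\in S_k).$$

So $p$ is a probability vector, and $h$ is the exact Newton direction toward it. From (7) we get $|p_i-G_i^k|\le\max\{p_i,G_i^k\}\le4G_i^k/\theta_k$, and therefore

$$\alpha_k|p_i-G_i^k|\le4\kappa G_i^k.\tag{11}$$

Since $\nu_i^{S_k}\ge\nu_i$ on $S_k$,

$$\|\nu^{S_k}-G^k\|_1=2\sum_{i\in S_k}(G_i^k-\nu_i^{S_k})_+\le2(U_k+P_k).$$

It follows that $\|p-G^k\|_1\le19E/8+\kappa\epsilon\le3E$.

By (11), Lemma 3 applies, and its remainder satisfies

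$$\sum_i(z_i)_-\le4\kappa\alpha_k\|p-G^k\|_1\le12\kappa^2\theta_kE.$$

Let $\tilde G$ be the masses after the step and before pruning. With $\delta_i=(z_i)_-+\alpha_k\kappa\epsilon\nu_i$, we obtain

$$\tilde G_i\ge(1-\alpha_k)G_i^k+\alpha_k\nu_i-\delta_i,\qquad\sum_{i\in S_k}\delta_i\le16\kappa^2\theta_kE.\tag{12}$$

**Step 3: Paying for the pruned sites.** By (12) and (5), each $i\in S_k$ satisfies

$$\nu_i-\tilde G_i\le(1-\alpha_k)(\nu_i-G_i^k)+\delta_i,$$

$$\theta_{k+1}\nu_i-\tilde G_i\le(1-\alpha_k)(\theta_k\nu_i-G_i^k)+\delta_i.$$

Take positive parts and sum, using $\theta_k\le\theta_{k+1}\le1$. This gives

$$\sum_{i\in S_k}(\nu_i-\tilde G_i)_+\le(1-\alpha_k)U_k+16\kappa^2E,\tag{13}$$

$$\sum_{i\in S_k}\Big(\nu_i-\frac{\tilde G_i}{\theta_{k+1}}\Big)_+\le\Lambda_k+16\kappa^2E.\tag{14}$$

Some site survives pruning, because the masses $\tilde G_i$ sum to one. Pruning only enlarges the surviving cells, so $G_i^{k+1}\ge\tilde G_i$ on $S_{k+1}$. Together with the pruning rule, this proves (7) at $k+1$. Together with (13) and $1-\theta_{k+1}=(1-\alpha_k)(1-\theta_k)$, it proves (8).

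Each pruned site contributes more than $\nu_i/2$ to the left side of (14), and the survivors contribute at least $\Lambda_{k+1}$ in total. Hence

$$\Lambda_{k+1}+\tfrac12(P_{k+1}-P_k)\le\Lambda_k+16\kappa^2E.$$

This proves (9) and completes the induction.

**Step 4: Summing over epochs.** By (5),

$$\frac{\theta_{k+1}}{1-\theta_{k+1}}=\frac{\theta_k}{1-\theta_k}\cdot\frac{1+\kappa-\kappa\theta_k}{1-\kappa\theta_k}\ge(1+\kappa)\frac{\theta_k}{1-\theta_k}.$$

Thus $\theta_M/(1-\theta_M)\ge\theta_0e^{\kappa M/2}\ge4$, which gives $1-\theta_M\le1/5$. Since $\theta_0\le1/5$, inequalities (8) and (10) bound the error at the end of the epoch by

$$U_M+P_M\le\Big(\frac14+\frac1{16}+\frac18\Big)E\le\frac E2.$$

So $\mathcal E(J^{r+1})\le\frac12\mathcal E(J^r)+\epsilon/4$, and iterating gives the stated bound.

After $\lceil\log_2(2/\epsilon)\rceil$ epochs the error is at most $\epsilon$. Each epoch has $M=O(L^2)$ steps. With the frame of Lemma 1,

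$$L=\log4+\log(1/m)+d\log\big(4\log(1/m)/\epsilon\big)=O\big(d\log(dn/\epsilon)\big).$$

This gives the step count. ∎

## 7 Conclusion and Future Work

For a log-concave source, a Bellman inequality and conservation of mass control a Newton step without any smoothness estimate. With pruning, this solves semi-discrete transport in polylogarithmically many steps in every fixed dimension, and in nearly linear time on convex polygons. We do not know whether the unmodified backtracking method also has a polylogarithmic bound. It would also be interesting to reduce the factor $d^2$, and to treat densities that are only bounded above and below, for which (3) can fail.

## Appendix A: Proof of supporting lemmas

**Proof of Lemma 1.** An upper semicontinuous log-concave density attains its maximum $F$ at some point $x_0$, and its positive superlevel sets are compact and convex. Integrating $\sqrt{Ff(x)}\le f((x+x_0)/2)$ gives $\sqrt F\int\sqrt f\le2^d$.

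Let $\lambda=2^{-d-2}\epsilon$ and $\Omega=\{f\ge\lambda^2F\}$. Then

$$\mu(\Omega^c)\le\lambda\sqrt F\int\sqrt f\le\epsilon/4,$$

and so $\operatorname{vol}(\Omega)\ge1/(2F)$.

By John's theorem, some affine image of $\Omega$ contains the unit ball and lies in the concentric ball of radius $d$. That image contains a cube of side $2/\sqrt d$ and lies in a cube of side $2d$. Hence $\Omega$ contains a parallelepiped $K$ with $\operatorname{vol}(K)\ge d^{-3d/2}\operatorname{vol}(\Omega)$. We may take $\beta=\lambda^2d^{-3d/2}/2$. ∎

**Proof of Lemma 4.** *Reference prices.* The function $\psi(y)=\frac1n\sum_j\sigma_K(y-y_j)$ is convex, and $J_i^\circ=\psi(y_i)$. The subdifferential of $\sigma_K$ is $K$ at the origin and a nonempty subset of $K$ elsewhere. Choose $x_{ij}\in\partial\sigma_K(y_i-y_j)$ for $j\ne i$. Then

$$B_i:=\frac1nK+\frac1n\sum_{j\ne i}x_{ij}\ \subseteq\ K\cap\partial\psi(y_i).$$

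Any $x\in\partial\psi(y_i)$ satisfies $J_j^\circ\ge J_i^\circ+\langle x,y_j-y_i\rangle$ for all $j$, which says that $x\in C_i(J^\circ)$. Thus $B_i\subseteq C_i(J^\circ)$. Since $\operatorname{vol}(B_i)=n^{-d}\operatorname{vol}(K)$, we get $G_i(J^\circ)\ge m$.

*Transformed prices.* By definition, $\langle x,y_i\rangle-\bar J_i\le\phi(x)$ for all $x\in\Omega$ and all $i$, with equality at some point $x_i\in\Omega$. Since $\bar J_i\le J_i$, equality also holds on $C_i(J)\cap\Omega$. Therefore

$$C_i(\bar J)\supseteq(C_i(J)\cap\Omega)\cup\{x_i\}.$$

In particular, $\mathcal E(\bar J)\le\mathcal E(J)+\mu(\Omega^c)\le\mathcal E(J)+\epsilon/4$.

*The mixture.* Recall that $\hat J=(1-\tau)\bar J+\tau J^\circ$. The inequalities defining a cell are linear in $(x,J)$, so $C_i(\hat J)$ contains $(1-\tau)x_i+\tau B_i$. This set lies in $\Omega$ and has volume $\tau^dn^{-d}\operatorname{vol}(K)$. Hence $G_i(\hat J)\ge m\tau^d=\theta_0$.

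By log-concavity,

$$G_i(\hat J)\ge G_i(\bar J)^{1-\tau}m^\tau\ge G_i(\bar J)\,e^{-\epsilon/4}\ge(1-\epsilon/4)\,G_i(\bar J).$$

Summing the losses over $i$ gives $\mathcal E(\hat J)\le\mathcal E(\bar J)+\epsilon/4\le\mathcal E(J)+\epsilon/2$. ∎

## Appendix B: Proof of Corollary 1

Write $N=n+v$. Replacing $\nu_i$ by $(1-\epsilon/2)\nu_i+\epsilon/(2n)$ changes the error of any prices by at most $\epsilon/2$. After halving the tolerance, we may therefore assume $\nu_{\min}\ge\epsilon/n$.

**Frame.** Triangulate $\Omega$ from one vertex. Let $K$ be a parallelogram occupying half of the largest triangle. Then $(\Omega,K,1/(2v))$ is a frame, so $L=O(\log(N/\epsilon))$. By the proof of Theorem 1(c), the method takes $O(\log^3(N/\epsilon))$ steps. It remains to bound the cost of each step and restart.

**Geometry.** If $K$ has corner $x_0$ and edge vectors $a_1,a_2$, then

$$\sigma_K(y)=\langle x_0,y\rangle+\langle a_1,y\rangle_++\langle a_2,y\rangle_+.$$

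Two sorts and prefix sums therefore compute $J^\circ$ in $O(n\log n)$ operations.

The epigraph of $\phi$ over $\Omega$ is an intersection of at most $N$ half-spaces in $\mathbb R^3$. It has size $O(N)$ and can be constructed in $O(N\log N)$ operations (Preparata and Muller, 1979). Its lower facets project to the cells clipped to $\Omega$, which gives $G$. Each $\bar J_i$ is the maximum of a linear function over its vertices. After $O(N\log N)$ preprocessing, each such query costs $O(\log N)$ (Dobkin and Kirkpatrick, 1990).

At regular prices, $W=-DG(J)$ is the Laplacian of the cell adjacency graph, with weights

$$w_{ij}=\frac{\operatorname{length}(C_i\cap C_j\cap\Omega)}{\operatorname{area}(\Omega)\,\|y_i-y_j\|}$$

(see Kitagawa et al., 2019; Mérigot and Thibert, 2021). This graph has $O(n)$ edges.

**Conditioning.** The largest eigenvalue of $W$ is at most

$$\frac{2n\operatorname{diam}(\Omega)}{\operatorname{area}(\Omega)\min_{i\ne j}\|y_i-y_j\|}.$$

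For the smallest nonzero eigenvalue, let $g=\min_{i\in S}G_i$ and $R=\operatorname{diam}(\Omega)\max_{i,j}\|y_i-y_j\|$. By (7), $g\ge\theta_0\nu_{\min}/2\ge(\epsilon/N)^{O(1)}$.

For distinct active $i$ and $j$, the function $\langle x,y_i-y_j\rangle-J_i+J_j$ takes both signs on $\Omega$, so its absolute value there is at most $R$. Hence, for any nonempty $A\subsetneq S$, the cells indexed by $A$ cover $\Omega$ at prices $J-R\mathbf 1_A$. Let $w(A)$ be the total weight of the edges leaving $A$. Inequality (3) gives

$$1\le(1-g)\exp\big(R\,w(A)/g\big),\qquad\text{so}\qquad w(A)\ge g^2/R.$$

The edges of weight at least $g^2/(Rn^2)$ therefore connect $S$. A unit vector orthogonal to $\mathbf 1$ has two entries that differ by at least $n^{-1/2}$. Applying Cauchy–Schwarz along a path of such edges between them shows that the smallest nonzero eigenvalue is at least $g^2/(Rn^4)$.

The ratio $\Gamma$ of the extreme nonzero eigenvalues thus satisfies

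$$\Gamma\le2n^5\Delta/g^2\le(N\Delta/\epsilon)^{O(1)}.$$

**Linear systems.** We use the theorem of Spielman and Teng (2014). Given a Laplacian $W$ with $O(n)$ edges, a vector $b$ in its range and $\eta\in(0,1/2)$, their algorithm finds $h$ with

$$\|h-W^\dagger b\|_W\le\eta\,\|W^\dagger b\|_W$$

in expected time $n\log^{O(1)}(2n)\log(1/\eta)$, where $\|x\|_W^2=x^\top Wx$. Such an $h$ satisfies $\|Wh-b\|_2\le\eta\sqrt\Gamma\,\|b\|_2$.

Take $b=G(J)-\nu^S$, so that $\|b\|_2\le\sqrt2$. Then (6) holds whenever $\eta\le\kappa\epsilon\nu_{\min}/\sqrt{2\Gamma}$, and we can choose such an $\eta$ with $\log(1/\eta)=O(\log(N\Delta/\epsilon))$. Every step and every restart therefore costs $N\log^{O(1)}(N\Delta/\epsilon)$ operations in expectation, which proves the corollary. ∎
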